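\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Extrapolated Bagged $k$-Distance for Optimal Mode Estimation\\ on Unknown Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we improve the mode estimation theorem for Hang's \textit{bagged $k$-distance for mode-based clustering} (\textit{BDMBC}), which states the rate $(\log n/n)^{1/(4+d)}$ for densities on a cube. We replace each estimated mode by an extrapolation of centroids of localized level sets. Suppose that, near a mode of width $r$ and mass $w$, the data have a $\beta$-smooth density on an unknown $\beta$-smooth manifold of dimension $d$, where $\beta\geq2$. With probability $1-\delta$, the error is of order $r(\tau/(nw))^{(\beta-1)/(2\beta+d)}$, where $\tau=\log(1/\delta)+\log\log n$. The algorithm is not told $d$, $\beta$ or $r$, which may change from mode to mode, and the constants do not depend on the ambient dimension. We show that this rate is optimal, including both terms of $\tau$, and we give conditions under which no spurious mode is returned. Finally, we show that the smallest number of bagging rounds allowed by the original theorem is insufficient for its conclusion.
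\end{abstract}

\section{Introduction}

\textit{Mode-based clustering} attaches one cluster to each local maximum of the density, so its first statistical task is to locate these maxima. The task is hardest when the clusters are unlike each other. One may be dense and narrow while another is sparse and wide, and they may lie on surfaces of different dimensions.

To handle varying densities, Hang \cite{hang} introduced \textit{bagged $k$-distance for mode-based clustering} (\textit{BDMBC}). It averages nearest neighbor distances over subsamples and declares a sample point to be a mode if its average is the smallest in its neighborhood. The main result, \cite[Theorem 1]{hang}, states that every mode is estimated at the rate $(\log n/n)^{1/(4+d)}$ and that distinct modes fall into distinct clusters. It concerns a positive H\"older density on $[0,1]^d$ that has no flat parts and has a negative definite Hessian at each mode. The same exponent appears for related procedures \cite{dk,quickshift,sinha}. Kernel methods do better on smoother densities: for smoothness $\beta\geq2$ the minimax rate is $n^{-(\beta-1)/(2\beta+d)}$ \cite{tsy90}, and one can adapt to $\beta$ at a logarithmic cost \cite{klemela}.

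These results leave two difficulties. Firstly, the nearest neighbor rates do not improve with smoothness, and a method that returns a sample point can never have an error of smaller order than $n^{-1/d}$. Secondly, the results of \cite{tsy90,klemela} require a Lebesgue density. On an unknown manifold, curvature creates further bias, both along the manifold and normal to it.

We address both difficulties with \textit{extrapolated BDMBC}. Around each mode found by BDMBC, we average the sample points with the smallest bagged distances. Up to an error of optimal order, these centroids lie on a smooth curve that is parametrized by the smoothing scale and starts at the true mode. Extrapolating along the curve removes the bias due to the density and the bias due to curvature together, without estimating the manifold.

Our contributions are the following.

\textit{(i)} We prove a finite sample bound with exponent $(\beta-1)/(2\beta+d)$, where $d$ is the intrinsic dimension at the mode. The bound requires no assumption away from the mode and no upper or lower bound on the height of the density. It adapts to the dimension, smoothness and width of each mode separately. Under a global condition, we also recover the exact number of modes.

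\textit{(ii)} We prove matching lower bounds. In particular, at a fixed confidence level, adapting to $\beta$ costs exactly a factor of order $\log\log n$ in the sample size. We also show that \cite[Theorem 1]{hang} needs more bagging rounds than it states.

Section \ref{sec:method} describes the algorithm. Section \ref{sec:results} states the results and compares them with earlier work. Section \ref{sec:error} gives the error and complexity analysis, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} concludes.

\section{Methodology}\label{sec:method}

We fix notation in Section \ref{sec:prelim}, recall BDMBC in Section \ref{sec:bdmbc}, and introduce the extrapolation in Section \ref{sec:alg}.

\subsection{Preliminaries}\label{sec:prelim}

The data $\D_n=\{X_1,\ldots,X_n\}$, $n\geq3$, are i.i.d.\ from a distribution $P$ on $\R^D$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $B(x,t)$ for the closed ball, and $V_d$ for the volume of the unit ball of $\R^d$. Let $R_k(x)$ be the distance from $x$ to its $k$-th nearest sample point. For a sample point $x$, let $\N(x)$ be the set of its $k_L$ nearest sample points, including $x$. Ties are always broken by index. Probabilities refer to both the data and the subsampling.

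\subsection{Bagged $k$-Distance and Localized Level Sets}\label{sec:bdmbc}

We need the bagged $k$-distance of \cite{hang} only for $k=1$. Given the data, draw independent uniform subsets $\D^1,\ldots,\D^B$ of $\D_n$ of size $s$, and put
\begin{align}\label{eq:Q}
Q(x):=\frac1B\sum_{j=1}^B\dist(x,\D^j).
\end{align}
Order the sample by increasing values of $Q$. The \textit{empirical probability of localized level sets} $\widehat p(x)$ is the fraction of points of $\N(x)$ that do not precede $x$. The sample points with $\widehat p(x)=1$ are the mode estimates of BDMBC; we call them \textit{seeds}. The \textit{clusters} are the connected components of the $k_G$-nearest neighbor graph of $\D_n$ restricted to $\{\widehat p\geq\lambda\}$. As in the proof of \cite[Theorem 1]{hang}, the graph is the mutual one: two points are joined if each is among the $k_G$ nearest neighbors of the other.

\subsection{Extrapolated BDMBC}\label{sec:alg}

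Fix an order $J\in\{0,1,2,\ldots\}$, a number $A\geq1$ and a confidence parameter $\tau\geq1$. Define
\begin{align*}
s_i:=2^i\lceil An/k_L\rceil,\qquad q_i:=\lfloor n/s_i\rfloor,\qquad \eps_i:=(\tau s_i/n)^{1/2},
\end{align*}
and let $I$ be the largest integer with $s_{I+J}\leq n$. Our hypotheses will ensure $I\geq0$. For $0\leq i\leq I+J$, let $Q_i$ be the function \eqref{eq:Q} with subsample size $s_i$ and any number $B_i\geq n/s_i$ of bagging rounds.

\begin{algorithm}[ht]
\caption{Extrapolated BDMBC}\label{alg}
\KwIn{Data $\D_n$; parameters $k_L$, $k_G$, $\lambda$, $J$, $A$, $\tau$.}
1. Compute the seeds and clusters of BDMBC from $Q_0$. Run Steps 2--5 for each seed $z$.\\
2. Put $\rho:=R_{k_L}(z)$ and $\Delta:=\max_{x\in\N(z)}Q_0(x)-Q_0(z)$. Let $\widehat d$ be the positive integer nearest to $\log_2\bigl(k_L/\#(\D_n\cap B(z,\rho/2))\bigr)$. Put $\widehat\sigma_i:=2^{i/\widehat d}\eps_i\rho^2/\Delta$, or $\infty$ if $\Delta=0$.\\
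3. For $0\leq i\leq I+J$, let $\widehat S_i$ consist of the $q_i$ points of $\N(z)$ with the smallest values of $Q_i$, and let $\widehat c_i$ be their mean.\\
4. For $0\leq i\leq I$, put $\widehat m_i:=\sum_{j=0}^Ja_j\widehat c_{i+j}$, where the weights are defined by
\[
\sum_{j=0}^Ja_jx^j=\prod_{l=2}^{J+1}\frac{x-2^{-l/\widehat d}}{1-2^{-l/\widehat d}}.
\]
5. Let $\widehat\imath$ be the smallest $i\in\{0,\ldots,I\}$ with $\|\widehat m_i-\widehat m_{i'}\|\leq A\widehat\sigma_{i'}$ for all $i<i'\leq I$.\\
\KwOut{The clusters, and the estimate $\widehat m(z):=\widehat m_{\widehat\imath}$ for each seed $z$.}
\end{algorithm}

In Algorithm \ref{alg}, the number $\widehat\sigma_i$ estimates the stochastic error of $\widehat c_i$. For $J=0$, the output is a plain centroid. Every step commutes with translations, orthogonal maps and dilations of the data.

\section{Theoretical Results}\label{sec:results}

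We state the upper bounds in Section \ref{sec:upper}, the lower bounds in Section \ref{sec:lower}, and the comparison with earlier work in Section \ref{sec:comments}. Throughout, we fix $L\geq1$, the order $J$, and an upper bound $\overline d$ on the intrinsic dimension.

\begin{definition}[Regular Mode]\label{def:mode}
Let $1\leq d\leq\min\{\overline d,D\}$, $2\leq\beta\leq J+3$ and $r,w>0$. A point $m$ is a $(d,\beta,r,w)$-regular mode of $P$ if, after a similarity of $\R^D=\R^d\times\R^{D-d}$ that maps $B(m,r)$ onto $B(0,1)$,
\begin{align*}
P(E)=\frac w{V_d}\int_{\Phi^{-1}(E)}g(u)\sqrt{\det\Sigma(u)}\,du\qquad\text{for all Borel sets }E\subset B(0,1).
\end{align*}
Here $\Phi(u)=(u,\psi(u))$, $\Sigma=I_d+\psi'^\top\psi'$ and $g\geq0$, and the following hold on the unit ball of $\R^d$.
\begin{enumerate}
\item[(i)] [\textbf{Curvature}] $\psi(0)=0$, $\psi'(0)=0$, and $\psi'$ is $L$-Lipschitz.
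\item[(ii)] [\textbf{Peak}] $\|u\|^2/L\leq1-g(u)\leq L\|u\|^2$.
\item[(iii)] [\textbf{Smoothness}] There are polynomials $\psi_0$, $g_0$ of degree less than $\beta$, with $\psi_0(0)=0$ and coefficients of norm at most $L$, such that $\|\psi'(u)-\psi_0'(u)\|\leq L\|u\|^{\beta-1}$ and $|g(u)-g_0(u)|\leq L\|u\|^\beta$.
\end{enumerate}
\end{definition}

Thus $g$ is the density with respect to surface measure, divided by its value $w/(V_dr^d)$ at $m$, and $w$ is comparable to $P(B(m,r))$. For $\beta=2$, condition (iii) follows from the other two. A nondegenerate local maximum of a $C^\beta$ density on a $C^\beta$ submanifold is regular if $r$ is small and $L$ and $J$ are large. In particular, the modes in \cite[Assumption 2]{hang} are regular with $d=D$ and $\beta=2$.

\subsection{Convergence Rates for Mode Estimation}\label{sec:upper}

\begin{theorem}\label{thm:main}
There are positive constants $c_0$, $A_0$, $C$, depending only on $(L,J,\overline d)$, with the following property. Let $m$ be a $(d,\beta,r,w)$-regular mode of an arbitrary distribution $P$ on $\R^D$. Suppose that $A\geq A_0$, $1-c_0\leq\lambda\leq1$, $k_G\leq c_0k_L$, and
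\begin{align}\label{eq:kL}
2A\,\tau^{\frac d{2\beta+d}}(nw)^{\frac{2\beta}{2\beta+d}}\leq k_L\leq c_0nw.
\end{align}
Put $\ell:=(k_L/(nw))^{1/d}$. Then the following hold on an event of probability at least $1-Ce^{-\tau}\log n$.
\begin{enumerate}
\item[(i)] The ball $B(m,3r\ell/8)$ contains exactly one seed $z$. Its cluster is contained in $B(m,r\ell/8)$, and $\|z-m\|\leq Cr(s_0w)^{-1/d}$.
\item[(ii)] The output of Algorithm \ref{alg} satisfies
\begin{align}\label{eq:rate}
\|\widehat m(z)-m\|\leq CA\,r\Bigl(\frac\tau{nw}\Bigr)^{\frac{\beta-1}{2\beta+d}}.
\end{align}
\end{enumerate}
If these events occur for two distinct modes, then their seeds lie in distinct clusters. Moreover, let $i_*$ be the largest $i$ with $s_iw\leq(nw/\tau)^{d/(2\beta+d)}$. With probability at least $1-Ce^{-\tau}$, assertion (i) holds and $\widehat m_{i_*}$ satisfies \eqref{eq:rate} without the factor $A$.
\end{theorem}

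Condition \eqref{eq:kL} leaves a wide range for $k_L$. For a fixed distribution with finitely many regular modes, fixed $A$ and $\tau=O(\log n)$, the choice $k_L=\lceil n/\log n\rceil$ eventually satisfies it at every mode. Taking $\tau=3\log n$ gives the rate $(\log n/n)^{(\beta-1)/(2\beta+d)}$ with probability at least $1-n^{-2}$ for large $n$. This is the rate of \cite{hang} if $\beta=2$ and $d=D$, and it is polynomially faster in every other case. Taking $\tau=2\log\log n$ replaces $\log n$ by $\log\log n$, with probability tending to one. The last assertion gives the rate $n^{-(\beta-1)/(2\beta+d)}$ in probability when the parameters are known.

The width $r$ does not appear in \eqref{eq:kL}. Hence a single run treats modes of comparable mass whose heights differ by arbitrary factors, and each error is proportional to the width of its own mode. The number of modes may also grow with $n$, since \eqref{eq:kL} can be met once $nw$ exceeds a constant multiple of $\tau$.

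Theorem \ref{thm:main} says nothing about seeds far from the regular modes. A global assumption excludes them.

\begin{theorem}\label{thm:exact}
Let the support $\mathcal X$ of $P$ be a finite disjoint union of closed cubes and compact $C^2$ submanifolds without boundary, possibly of different positive dimensions. Suppose that $P$ has a continuous positive density $f$ with respect to surface measure on each piece, and that $f$ has finitely many local maximizers on $\mathcal X$, all of them regular modes. Fix a sufficiently small $\vartheta>0$ and then a sufficiently large $A$. Take $k_L=\lceil\vartheta n\rceil$, $\tau=3\log n$, and $\lambda$, $k_G$ as in Theorem \ref{thm:main}. Then for all large $n$, with probability at least $1-n^{-2}$, assertions (i) and (ii) of Theorem \ref{thm:main} hold at every mode, and they define a bijection between modes and seeds.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}

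Let $\mathcal P(d,\beta,w)$ be the class of distributions on $\R^D$ that have exactly one regular mode $m(P)$, this mode being $(d,\beta,1,w')$-regular for some $w'\in[w,2w]$. Other widths follow by scaling.

\begin{theorem}\label{thm:lower}
Let $L$ be sufficiently large in terms of $(J,\overline d)$, and let $w\leq2^{-d}$. There is $c>0$, depending only on $(J,\overline d)$, such that for every estimator $\widetilde m$ the quantity
\begin{align*}
\Pi(\beta,\tau):=\sup_{P\in\mathcal P(d,\beta,w)}P^n\Bigl(\|\widetilde m-m(P)\|\geq c\bigl(\tau/(nw)\bigr)^{\frac{\beta-1}{2\beta+d}}\Bigr)
\end{align*}
has the following properties.
\begin{enumerate}
\item[(i)] $\Pi(\beta,\tau)\geq e^{-\tau}/4$ for all $2\leq\beta\leq J+3$ and $1\leq\tau\leq nw$.
\item[(ii)] If $2\leq\beta_1<\beta_2\leq J+3$, then $\sup_{\beta\in[\beta_1,\beta_2]}\Pi(\beta,\log\log n)\geq1/2$ for all $n\geq n_0(d,w,\beta_1,\beta_2)$.
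\end{enumerate}
\end{theorem}

At confidence $1-\delta$, Theorem \ref{thm:main} uses $\tau\asymp\log(1/\delta)+\log\log n$. Part (i) shows that the first term is needed even when all parameters are known. Part (ii) shows that the second is needed when $\beta$ is unknown.

We require $Bs\geq n$, whereas \cite[Theorem 1]{hang} allows $Bs$ to be $n^{(3+d)/(4+d)}$ up to logarithmic factors. The next result shows that this smaller budget does not suffice.

\begin{theorem}\label{thm:budget}
Let $d=D=1$, let $f(x)=\frac{12}{11}(1-(x-\frac12)^2)$ on $[0,1]$, and put $h:=(\log n/n)^{1/5}$. Run the original BDMBC, which bags the $k_D$-distance, with $k_D\asymp\log n$, $s\asymp n^{1/5}(\log n)^{4/5}$, $k_L/(nh)\to\infty$ and $Bs=o(n/\log n)$. Then for every constant $K>0$, with probability at least $1/2-o(1)$, no mode estimate lies within $Kh$ of the mode $1/2$.
\end{theorem}

This density satisfies Assumptions 1--3 of \cite{hang} with $\alpha=1$ and $\gamma=1/2$. The parameters of \cite[Theorem 1]{hang}, with the permitted value $B=\lceil n^{3/5}(\log n)^{2/5}\rceil$, satisfy the hypotheses of Theorem \ref{thm:budget}. So that theorem fails for this $B$. Our Theorem \ref{thm:main}(i), with $\beta=2$ and $A$ as large as \eqref{eq:kL} allows, restores its rate for the unrefined seeds with $k_D=1$ and $Bs\geq n$.

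\subsection{Comments and Discussions}\label{sec:comments}

\subsubsection{Comments on Convergence Rates for Mode Estimation}

Dasgupta and Kpotufe \cite{dk} recover multiple modes with exponent $1/(4+d)$ from the $k$-nearest neighbor density estimator. Sinha and Tosh \cite{sinha} obtain the corresponding exponent on a sphere. For $C^3$ Lebesgue densities, Zhang and Chen \cite{zhang} select sample points with the help of a kernel gradient estimate, and their bound is of order $(\log n/n)^{1/d}+(\log n/n)^{2/(6+d)}$. Already for $J=0$, Theorem \ref{thm:main} removes the first term and reduces the logarithm in the second.

In full dimension, the exponent $(\beta-1)/(2\beta+d)$ is due to Tsybakov \cite{tsy90}, and adaptation to $\beta$ is due to Klemel\"a \cite{klemela}. The logarithmic cost in \cite{klemela} concerns the risk, so it does not conflict with our smaller cost at a fixed confidence level. On manifolds, Jiang \cite{jiang} proves uniform bounds for kernel density estimators, Berenfeld and Hoffmann \cite{bh} estimate the value of the density adaptively, and Bae and Polonik \cite{bp} analyze kernel smoothers, including their behavior at critical points. To our knowledge, Theorem \ref{thm:main} is the first to attain the optimal rate for modes on an unknown manifold for every $\beta\geq2$, even with known $\beta$ and $d$.

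Our results concern quadratic peaks; other shapes are treated in \cite{aqz,henneuse}. Also, $A_0$ depends on $L$ and $\overline d$. If no bounds on these are available, one may let $A$ grow arbitrarily slowly and pay that factor in \eqref{eq:rate}.

\subsubsection{Comments on the Techniques}

Step 1 of Algorithm \ref{alg} is from \cite{hang}; see \cite{cai} for later work on bagged distances. Estimating a location by the center of the densest part of a sample goes back at least to \cite{venter,andrews}. Step 4 is Richardson extrapolation, which has been applied to nearest neighbor statistics in \cite{bsy} and across subsample sizes in \cite{demirkaya}. Step 5 is Lepski's method \cite{lepski}, and $\widehat d$ is a variant of the estimator in \cite{farahmand}. The main new ingredient is Proposition \ref{prop:centroid}, which places the centroids near a smooth curve under assumptions of smoothness at the mode alone.

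\section{Error and Complexity Analysis}\label{sec:error}

\subsection{Error Analysis}\label{sec:erroranalysis}

Assume the hypotheses of Theorem \ref{thm:main}. By equivariance we may use the coordinates of Definition \ref{def:mode}, so that $m=0$ and $r=1$. Here and in the proofs of these results and of Theorem \ref{thm:main}, the constants $c$, $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $(L,J,\overline d)$. The constants $c_0$ and $A_0$ are chosen last. Put
\begin{align*}
h_i:=(s_iw)^{-1/d}=2^{-i/d}h_0,\qquad b_i:=\max\{h_i,\eps_i/h_i\},\qquad h_*:=(\tau/(nw))^{1/(2\beta+d)}.
\end{align*}
The left side of \eqref{eq:kL} equals $2Anwh_*^d=2A\tau h_*^{-2\beta}$. Since $An/k_L\leq s_0\leq2An/k_L$, we have
\begin{align}\label{eq:scales}
h_*\leq h_0\leq A^{-1/d}\ell,\qquad\ell\leq c_0^{1/d},\qquad\eps_i=h_*^\beta(h_*/h_i)^{d/2},\qquad k_L\geq2A\tau.
\end{align}
So $\ell$ and $h_0/\ell$ can be made smaller than any given constant. Also $\eps_0\leq h_0^2$, so $b_0=h_0$. When the level $i$ is fixed, we drop it from $s,h,b,q,\eps,Q,\widehat S,\widehat c$. Below, $a>0$ is a small constant, fixed in Lemma \ref{lem:balls}.

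\subsubsection{Bounding the Approximation Error}

The algorithm uses only differences of values of $Q$. We therefore study
\begin{align*}
G(u):=\E\bigl[Q(\Phi(u))-Q(0)\bigr].
\end{align*}
The difference is bounded by $\|\Phi(u)\|$, so no moment assumption on $P$ is needed.

\begin{proposition}\label{prop:approx}
For $\|u\|\leq a$, we have $ch\|u\|^2-Ch^3\leq G(u)\leq Ch\|u\|^2+Ch^3$. If $\beta>2$, there is a polynomial $H(v,h)$, the same for all levels, of bounded degree and with bounded coefficients, such that $H(\cdot,0)$ is a quadratic form with eigenvalues in $[c,C]$ and
\begin{align*}
G(hv)=h^3H(v,h)+O(h^{\beta+1})\qquad\text{for }\|v\|\leq K.
\end{align*}
Here $K$ is any constant with $Kh\leq a$, and the implicit constant may depend on $K$.
\end{proposition}

\subsubsection{Bounding the Bagging and Estimation Errors}

\begin{proposition}\label{prop:stoch}
For each level, the following hold with probability at least $1-Ce^{-\tau}$. For all $\|u\|\leq a$,
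\begin{align}\label{eq:stoch}
|Q(\Phi(u))-Q(0)-G(u)|\leq C\eps b(1+\|u\|/b)^{3/2}.
\end{align}
For all sample points $x,x'\in B(0,a)$, with a constant $C_1\geq1$,
\begin{gather}
ch\|x\|^2-Chb^2\leq Q(x)-Q(0)\leq Ch(\|x\|^2+b^2),\label{eq:twosided}\\
\|x\|\geq C_1\max\{\|x'\|,b\}\quad\Longrightarrow\quad Q(x)>Q(x').\label{eq:compare}
\end{gather}
\end{proposition}

\subsubsection{Locating the Seeds}

\begin{proposition}\label{prop:seed}
On an event $\mathcal E$ of probability at least $1-Ce^{-\tau}$, the ball $B(0,3\ell/8)$ contains exactly one seed $z$, its cluster is contained in $B(0,\ell/8)$, and
\begin{align*}
\D_n\cap B(0,\ell/8)\subset\N(z)\subset B(0,2\ell),\qquad\tfrac34\ell\leq\rho\leq\tfrac54\ell,\qquad\widehat d=d,\qquad\widehat\sigma_i\asymp\eps_i/h_i\ \text{ for all }i.
\end{align*}
\end{proposition}

\subsubsection{Expanding the Centroids}

\begin{proposition}\label{prop:centroid}
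There is a deterministic curve $\gamma:[0,c]\to\R^D$ with $\gamma(0)=\gamma'(0)=0$, whose derivatives up to order $J+2$ have norm at most $C$, with the following property. For each $0\leq i\leq I+J$, on $\mathcal E$ and outside a further event of probability at most $Ce^{-\tau}$,
\begin{align}\label{eq:centroid}
\widehat S_i\subset B(0,Cb_i)\qquad\text{and}\qquad\|\widehat c_i-\gamma(h_i)\|\leq C\bigl(h_i^{\beta-1}+\eps_i/h_i\bigr).
\end{align}
\end{proposition}

The gain from averaging can be seen as follows. Perturbing a quadratic function by $\delta$ in the supremum norm can move its minimizer by $\sqrt\delta$, but it moves the centroid of a sublevel set of unit size only by $O(\delta)$.

\subsection{Algorithm Complexity Analysis}

With $B_i=\lceil n/s_i\rceil$, the subsamples at each level contain at most $2n$ points in total, and $\sum_iB_i\leq4k_L/A$. Apart from forming the neighbor lists, Step 1 therefore uses $O(nk_L/A)$ single nearest neighbor queries in subsamples. The refinement uses $O(k_L^2/A)$ such queries per seed. No optimization over $\R^D$ is required.

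\section{Proofs}\label{sec:proofs}

We prove the results of Section \ref{sec:erroranalysis} first, then the upper bounds, and then the lower bounds. Besides the inequalities of Bernstein and Chernoff, we use three standard facts.
\begin{enumerate}
\item[(F1)] If $U$ is a U-statistic of order $s$ in $n$ i.i.d.\ observations, with kernel bounded by $\kappa$ in absolute value, then $\E e^{t(U-\E U)}\leq\exp(t^2\kappa^2/(2\lfloor n/s\rfloor))$ for $t\in\R$ \cite[Section 5]{hoeffding}.
\item[(F2)] Let $W$ be a continuous process on $B(0,y)\subset\R^d$ with $W(0)=0$ and $\E e^{t(W(u)-W(u'))}\leq\exp(t^2\sigma^2\|u-u'\|^2)$ for all $t,u,u'$. Then for $x>0$, $\sup|W|\leq C\sigma y(\sqrt d+\sqrt x)$ with probability at least $1-2e^{-x}$ \cite[Theorem 8.1.6]{vershynin}.
\item[(F3)] For fixed $p>0$, the ratio $s^p\Gamma(s+1)/\Gamma(s+1+p)$ has an asymptotic expansion to every order in powers of $1/s$, with leading term $1$ \cite{te}.
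\end{enumerate}

\subsection{Proofs Related to Section \ref{sec:erroranalysis}}

Write $\Phi_0(u):=(u,\psi_0(u))$, $\Sigma_0:=I_d+\psi_0'^\top\psi_0'$, $\varphi:=g\sqrt{\det\Sigma}$ and $\varphi_0:=g_0\sqrt{\det\Sigma_0}$. Both $\psi'(u)$ and $\psi_0'(u)$ are $O(\|u\|)$, and their difference is $O(\|u\|^{\beta-1})$. Hence $\Sigma-\Sigma_0=O(\|u\|^\beta)$, and for small $u$,
\begin{align}\label{eq:phi}
\varphi(u)=\varphi_0(u)\bigl(1+O(\|u\|^\beta)\bigr),\qquad\Phi(u)=\Phi_0(u)+O(\|u\|^\beta).
\end{align}
Define the normalized mass of a ball and its inverse by
\begin{align*}
F(u,t):=\bigl(P(B(\Phi(u),t))/w\bigr)^{1/d},\qquad\overline R(u,\xi):=\inf\{t\geq0:F(u,t)\geq\xi\}.
\end{align*}

\begin{lemma}\label{lem:balls}
There is a constant $a\in(0,1/L]$ such that for $\|u\|\leq a$ and $0<t,\xi\leq a$,
\begin{align}
1-C(\|u\|^2+t^2)&\leq F(u,t)/t\leq1-c\|u\|^2+Ct^2,\label{eq:F}\\
1+c\|u\|^2-C\xi^2&\leq\overline R(u,\xi)/\xi\leq1+C(\|u\|^2+\xi^2).\label{eq:Rbar}
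\end{align}
In particular, $w\leq C$. If $\beta>2$, then also
\begin{align}\label{eq:T}
\overline R(u,\xi)=\xi T(u,\xi)+O\bigl(\xi(\|u\|+\xi)^\beta\bigr),
\end{align}
where $T$ is a polynomial of degree at most $J+3$ with bounded coefficients. Its terms of degree at most two are $1+u^\top Mu$ and a multiple of $\xi^2$, where $M\succeq I_d/(Ld)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:balls}]
Take $u$ and $t$ small, so that $B(\Phi(u),t)\subset B(0,1)$. If $\Phi(u+\zeta)$ lies in this ball, then $\|\zeta\|\leq t$. For $\|\zeta\|\leq2t$, condition (i) gives
\begin{align*}
\|\Phi(u+\zeta)-\Phi(u)\|^2=\zeta^\top\Sigma(u)\zeta\,\bigl(1+O(\|u\|t+t^2)\bigr),\qquad\Sigma(u+\zeta)=\Sigma(u)+O(\|u\|t+t^2).
\end{align*}
Comparing with ellipsoids, we see that the part of the graph inside the ball has surface measure $V_dt^d(1+O(\|u\|t+t^2))$. On this part, condition (ii) gives
\begin{align*}
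1-2L(\|u\|^2+t^2)\leq g\leq1-(\|u\|^2/2-t^2)/L.
\end{align*}
Since $C\|u\|t\leq\|u\|^2/(4L)+C'Lt^2$, we obtain \eqref{eq:F}. Applying it for $t\leq2\xi$ and decreasing $a$ gives \eqref{eq:Rbar}. Moreover, $1\geq wF(0,a)^d\geq cw$.

Now let $\beta>2$ and $\chi:=\|u\|+t$. Define $F_0$ by
\begin{align*}
F_0(u,t)^d:=\frac1{V_d}\int_{\|\Phi_0(u+\zeta)-\Phi_0(u)\|\leq t}\varphi_0(u+\zeta)\,d\zeta.
\end{align*}
For $\|\zeta\|\leq2t$, the increments of $\psi$ and $\psi_0$ from $u$ to $u+\zeta$ are both $O(\chi\|\zeta\|)$, and they differ by $O(\chi^{\beta-1}\|\zeta\|)$. So the squared lengths of the increments of $\Phi$ and $\Phi_0$ agree up to a factor $1+O(\chi^\beta)$. Together with \eqref{eq:phi}, this gives
\begin{align}\label{eq:sandwich}
(1-C\chi^\beta)F_0\bigl(u,t(1-C\chi^\beta)\bigr)\leq F(u,t)\leq(1+C\chi^\beta)F_0\bigl(u,t(1+C\chi^\beta)\bigr).
\end{align}

For a unit vector $\theta$, write $\|\Phi_0(u+y\theta)-\Phi_0(u)\|=|y|\,\omega(u,y,\theta)$, where
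\begin{align*}
\omega(u,y,\theta):=\Bigl(1+\Bigl\|\int_0^1\psi_0'(u+xy\theta)\theta\,dx\Bigr\|^2\Bigr)^{1/2}.
\end{align*}
The functions $\omega$ and $\varphi_0$ are smooth. They depend on $\psi_0$ only through inner products of its coefficients, so the bounds on their derivatives do not depend on $D$. For small $u$ and $y$, the map $y\mapsto y\omega$ has derivative close to $1$. Its inverse has the form $t\mapsto t\nu(u,t,\theta)$ with $\nu$ smooth. The symmetry $\omega(u,-y,-\theta)=\omega(u,y,\theta)$ gives $\nu(u,-t,-\theta)=\nu(u,t,\theta)$. In polar coordinates,
\begin{align*}
\frac{F_0(u,t)^d}{t^d}=\frac1{V_d}\int_{S^{d-1}}\int_0^1\nu^d\,\varphi_0(u+xt\nu\theta)\,x^{d-1}\,dx\,d\theta.
\end{align*}
The right side is smooth in $(u,t)$ and even in $t$. At $t=0$ it equals $\varphi_0(u)/\sqrt{\det\Sigma_0(u)}=g_0(u)$. Therefore $F_0(u,\cdot)$ extends to a smooth odd function with derivative close to $1$. Its inverse is $\xi\mapsto\xi\Psi(u,\xi)$, where $\Psi$ is even in $\xi$, has bounded derivatives of each fixed order, and satisfies $\Psi(u,0)=g_0(u)^{-1/d}$. Inverting \eqref{eq:sandwich} gives
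\begin{align*}
\overline R(u,\xi)=\xi\Psi(u,\xi)+O\bigl(\xi(\|u\|+\xi)^\beta\bigr).
\end{align*}
Let $T$ be the Taylor polynomial of $\Psi$ of degree $J+3$ at the origin. This proves \eqref{eq:T}. Since $\beta>2$, conditions (ii) and (iii) imply that $g_0(0)=1$, that $g_0$ has no linear part, and that its quadratic part is at most $-\|u\|^2/L$. Together with evenness in $\xi$, this gives the stated form of $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $\xi$ be a positive random variable such that $w\xi^d$ is the minimum of $s$ independent uniform variables on $[0,1]$. By the quantile transform, the distance from $\Phi(u)$ to one subsample has the law of $\overline R(u,\xi)$. Also $|\overline R(u,\xi)-\overline R(0,\xi)|\leq\|\Phi(u)\|$. Truncate both distances at a level that tends to infinity. Bounded convergence then gives
\begin{align*}
G(u)=\E\bigl[\overline R(u,\xi)-\overline R(0,\xi)\bigr].
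\end{align*}
We have $\Pr(\xi>y)=(1-wy^d)_+^s\leq e^{-(y/h)^d}$. Hence the event $\{\xi>a\}$ contributes $O(h^{J+4})$ to this expectation and to each fixed moment of $\xi$. Furthermore,
\begin{align*}
\E\xi^j=h^j\,\Gamma(1+j/d)\,\frac{s^{j/d}\Gamma(s+1)}{\Gamma(s+1+j/d)}\asymp h^j.
\end{align*}
The first assertion now follows from \eqref{eq:Rbar}.

Since $1/s=wh^d$, $w\leq C$ and $d$ is an integer, (F3) gives $\E\xi^j=h^j\pi_j(h)+O(h^{J+4})$. Here $\pi_j$ is a polynomial with bounded degree and coefficients, it does not depend on $s$, and $\pi_j(0)=\Gamma(1+j/d)$. For $\beta>2$ and $\|v\|\leq K$, equation \eqref{eq:T} and $\beta+1\leq J+4$ give
\begin{align*}
G(hv)=\E\bigl[\xi\bigl(T(hv,\xi)-T(0,\xi)\bigr)\bigr]+O(h^{\beta+1}).
\end{align*}
A monomial $u^\alpha\xi^j$ of $T(u,\xi)-T(0,\xi)$ contributes $h^{|\alpha|+j+1}v^\alpha\pi_{j+1}(h)+O(h^{J+4})$. Each such monomial has $|\alpha|+j\geq2$, and those with equality make up $u^\top Mu$. Summing the main terms and dividing by $h^3$ therefore defines a polynomial $H$ with $H(v,0)=\Gamma(1+1/d)\,v^\top Mv$.
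\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stoch}]
Let $\phi$ be a symmetric function of $s$ points with $|\phi|\leq\kappa$, and let $\overline\phi$ be its average over the $B$ subsamples. Given the data, $\overline\phi$ is a mean of $B$ independent variables, and its conditional expectation is the U-statistic with kernel $\phi$. Hoeffding's lemma, applied conditionally, and then (F1) give
\begin{align}\label{eq:mgf}
\E e^{t(\overline\phi-\E\overline\phi)}\leq\exp\Bigl(\frac{t^2\kappa^2}{2B}+\frac{t^2\kappa^2}{2\lfloor n/s\rfloor}\Bigr)\leq\exp(2t^2\kappa^2s/n).
\end{align}
Take $\phi=\dist(\Phi(u),\cdot)-\dist(\Phi(u'),\cdot)$ and $\kappa=2\|u-u'\|$. It follows that $W(u):=Q(\Phi(u))-Q(0)-G(u)$ satisfies the hypothesis of (F2) with $\sigma^2=8s/n$. Apply (F2) with $y=\min\{2^jb,a\}$ and $x=\tau+j$ for $j=0,1,\ldots$. With probability at least $1-Ce^{-\tau}$, for all $j$,
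\begin{align*}
\sup_{\|u\|\leq\min\{2^jb,a\}}|W(u)|\leq C\,2^jb\,\eps\sqrt{1+j}\leq C\eps b\,2^{3j/2}.
\end{align*}
This proves \eqref{eq:stoch}. Since $\eps\leq hb$, for every $\eta>0$ its right side is at most $\eta h\|u\|^2+C_\eta hb^2$. Almost surely, each sample point $x\in B(0,a)$ equals $\Phi(u)$ for some $u$ with $\|u\|\leq\|x\|\leq2\|u\|$. Proposition \ref{prop:approx} and $h\leq b$ now give \eqref{eq:twosided}. Finally, \eqref{eq:compare} follows by comparing the lower bound at $x$ with the upper bound at $x'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:seed}]
Let $y_1\leq1/(8C_1)$ be a small constant, put $\eta:=y_1^{\overline d}/2$, and let $N(y):=\#(\D_n\cap B(0,y\ell))$. By \eqref{eq:F}, $\E N(y)=k_Ly^d(1+O(\ell^2))$ for $y\leq2$. Bernstein's inequality on a fixed finite grid and monotonicity give
\begin{align}\label{eq:counts}
|N(y)-k_Ly^d|\leq\eta k_L\qquad\text{for all }0\leq y\leq2,
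\end{align}
except with probability $Ce^{-ck_L}$. By \eqref{eq:scales}, this is at most $Ce^{-\tau}$ for large $A_0$. Let $\mathcal E$ be the intersection of \eqref{eq:counts} with the event of Proposition \ref{prop:stoch} at level $0$. We may assume that $2\ell\leq a$ and $b_0=h_0\leq y_1\ell$.

On $\mathcal E$, we have $R_{k_L}(0)=\ell(1+O(\eta))\in[0.9\ell,1.1\ell]$. The function $R_{k_L}$ is $1$-Lipschitz. Therefore every sample point $x\in B(0,3\ell/8)$ satisfies
\begin{align}\label{eq:nbhd}
\D_n\cap B(0,\ell/8)\subset\N(x)\subset B(0,2\ell).
\end{align}
The set $Z:=\D_n\cap B(0,y_1\ell)$ has at least $\eta k_L$ points. By \eqref{eq:compare}, each of them precedes every sample point with $C_1y_1\ell\leq\|x\|\leq2\ell$. Let $z$ be the first point of $\D_n\cap B(0,2\ell)$ in the order given by $Q_0$. Then $\|z\|<C_1y_1\ell\leq\ell/8$. By \eqref{eq:nbhd}, $z$ is a seed and is the only seed in $B(0,3\ell/8)$.

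If $\ell/8\leq\|x\|\leq3\ell/8$, then all points of $Z$ belong to $\N(x)$ and precede $x$. So $\widehat p(x)\leq1-\eta<\lambda$, provided $c_0<\eta$. If $\|x\|<\ell/8$, then the $k_G$ nearest neighbors of $x$ lie within $\|x\|+y_1\ell$ of $x$, because $k_G<\#Z$. They thus lie in $B(0,3\ell/8)$. Hence no edge of the restricted graph leaves the open ball of radius $\ell/8$, which proves the claim about the cluster.

Next, $\|z\|=O(y_1\ell)$ gives $\rho=\ell(1+O(y_1))$. By \eqref{eq:counts}, the ball $B(z,\rho/2)$ contains $2^{-d}k_L(1+O(y_1))$ sample points. For small $y_1$, this gives the bounds on $\rho$ and $\widehat d=d$. The farthest point of $\N(z)$ from $z$ has norm at least $\rho-\|z\|\geq\ell/2$. So \eqref{eq:twosided} gives
\begin{align*}
ch_0\ell^2-Ch_0y_1^2\ell^2\leq\Delta\leq Ch_0\ell^2.
\end{align*}
For small $y_1$, we conclude that $\Delta\asymp h_0\ell^2$ and $\widehat\sigma_i\asymp2^{i/d}\eps_i/h_0=\eps_i/h_i$.
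\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:centroid}]
\textit{Step 1: the curve.} If $\beta=2$, take $\gamma=0$. Otherwise, let $y_0\asymp1$ be such that the ellipsoid $\{H(\cdot,0)\leq y_0\}$ has volume $V_d$. Fix a constant $K\geq2C_1$ such that $\{H(\cdot,0)\leq4y_0\}\subset B(0,K)$. For $y\in[y_0/2,2y_0]$ and a small real number $h$, define
\begin{align*}
S(y,h):=\{v:\|v\|\leq K,\ H(v,h)\leq y\},\qquad\mu(y,h):=\frac1{V_d}\int_{S(y,h)}\varphi_0(hv)\,dv.
\end{align*}
On $B(0,K)$, the function $H(\cdot,h)$ is within $O(|h|)$ of $H(\cdot,0)$ in the $C^1$ norm. So it is less than $y_0/2$ on $\{H(\cdot,0)\leq y_0/4\}$, has radial derivative at least $c$ on the rest of the ball, and exceeds $2y_0$ on the boundary of the ball. Thus $S(y,h)$ is star-shaped. By the implicit function theorem, its radial function is smooth in $(y,h)$ with bounded derivatives of each fixed order, and its derivative in $y$ is positive and of order one.

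By polar coordinates, $\mu$ is smooth with bounded derivatives and $\partial_y\mu\asymp1$. Since $\mu(y_0,0)=1$, there is a smooth function $y(h)$ with bounded derivatives such that $y(0)=y_0$ and $\mu(y(h),h)=1$. Define
\begin{align*}
\gamma(h):=\frac1{V_d}\int_{S(y(h),h)}\Phi_0(hv)\,\varphi_0(hv)\,dv.
\end{align*}
Polar coordinates show again that $\gamma$ has bounded derivatives up to order $J+2$. Clearly $\gamma(0)=0$. Moreover, $\gamma'(0)=V_d^{-1}\int_{S(y_0,0)}(v,0)\,dv=0$, because the ellipsoid is centered.

\textit{Step 2: localization.} Fix a level, and work on $\mathcal E$ and on the event of Proposition \ref{prop:stoch}. If $b>\ell/16$, then $\widehat S\subset\N(z)\subset B(0,32b)$. If $b\leq\ell/16$, then $\eps\leq hb\leq\ell^2$ is small, and \eqref{eq:F} gives $P(B(0,2b))\geq\frac32wb^d\geq3/(2s)$. By Chernoff's inequality, $B(0,2b)$ contains at least $q$ sample points, except with probability $e^{-cn/s}=e^{-c\tau/\eps^2}\leq e^{-\tau}$. These points belong to $\N(z)$, so \eqref{eq:compare} gives $\widehat S\subset B(0,2C_1b)$. This proves the first part of \eqref{eq:centroid}.

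Put $\delta:=h^{\beta-2}+\eps/h^2$. It remains to show that $\|\widehat c-\gamma(h)\|\leq Ch\delta$. Let $\delta_0<1$ be a small constant. If $\delta\geq\delta_0$, then
\begin{align*}
\|\widehat c-\gamma(h)\|\leq C(h+\eps/h)\leq C(1+1/\delta_0)h\delta.
\end{align*}
So we may assume $\delta<\delta_0$. Then $\beta>2$ and $b=h$.

\textit{Step 3: comparison with a deterministic set.} Let $\mathcal V$ be the set of sample points $\Phi(hv)$ with $\|v\|\leq K$. For large $A_0$ we have $2Kh\leq\ell/8$, so $\widehat S\subset\mathcal V\subset\N(z)$. Hence $\widehat S$ consists of the first $q$ points of $\mathcal V$. Propositions \ref{prop:approx} and \ref{prop:stoch} give a constant $C_2$ with
\begin{align}\label{eq:supH}
\bigl|h^{-3}\bigl(Q(\Phi(hv))-Q(0)\bigr)-H(v,h)\bigr|\leq C_2\delta\qquad\text{for }\|v\|\leq K.
\end{align}
Let $\mathcal V(y)$ be the set of sample points $\Phi(hv)$ with $v\in S(y,h)$. By \eqref{eq:phi} and $wh^d=1/s$, its expected size is $(n/s)(\mu(y,h)+O(h^\beta))$. For fixed $y$, Bernstein's inequality bounds the deviation by $C(\sqrt{\tau n/s}+\tau)\leq C\eps n/s$, except with probability $2e^{-\tau}$. Also $n/s=q(1+O(\eps))$ and $h^\beta+\eps=h^2\delta$. Therefore
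\begin{align}\label{eq:levelcounts}
\#\mathcal V(y)/q=\mu(y,h)+O(h^2\delta).
\end{align}
We use \eqref{eq:levelcounts} at the four deterministic values $y(h)\pm\delta$ and $y_\pm:=y(h)\pm(2+2C_2)\delta$. They lie in $[y_0/2,2y_0]$ when $\delta_0$ and $h$ are small.

Since $\partial_y\mu\asymp1$ and $h$ is small, we get $\#\mathcal V(y(h)-\delta)<q<\#\mathcal V(y(h)+\delta)$. So the $q$-th smallest value of $H(v,h)$ over $\mathcal V$ is within $\delta$ of $y(h)$. By \eqref{eq:supH}, the $q$-th smallest value of $h^{-3}(Q-Q(0))$ over $\mathcal V$ is within $(1+C_2)\delta$ of $y(h)$. A second use of \eqref{eq:supH} gives
\begin{align*}
\mathcal V(y_-)\subset\widehat S\subset\mathcal V(y_+).
\end{align*}
By \eqref{eq:levelcounts}, the sets $\widehat S$ and $\mathcal V(y(h))$ thus differ in $O(q\delta)$ points. Each of these has norm $O(h)$, so
\begin{align}\label{eq:replace}
\widehat c=\frac1q\sum_{x\in\mathcal V(y(h))}x+O(h\delta).
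\end{align}

\textit{Step 4: the sum.} The sum in \eqref{eq:replace} has $O(q)$ terms. By \eqref{eq:phi}, replacing each term $\Phi(hv)$ by $\Phi_0(hv)$ changes the right side by $O(h^\beta)$. Now $\Phi_0(hv)$ is a combination of a bounded number of nonconstant scalar monomials in $hv$, with vector coefficients of bounded norm. Each monomial is $O(h)$ on the deterministic set $S(y(h),h)$, whose image under $v\mapsto\Phi(hv)$ has $P$-mass $O(1/s)$. By Bernstein's inequality, the sum of each monomial differs from its expectation by $O(h\eps n/s)$, except with probability $2e^{-\tau}$. By \eqref{eq:phi}, these expectations combine to $(n/s)(\gamma(h)+O(h^{\beta+1}))$. Since $n/s=q(1+O(\eps))$ and $\gamma(h)=O(h)$, we obtain
\begin{align*}
\widehat c=\gamma(h)+O(h\delta+h^\beta+h\eps)=\gamma(h)+O(h\delta),
\end{align*}
which completes the proof.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:upper}}

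\begin{proof}[Proof of Theorem \ref{thm:main}]
The index $i_*$ is the largest $i$ with $h_i\geq h_*$. By \eqref{eq:scales} it is nonnegative, and $h_*\leq h_{i_*}<2^{1/d}h_*$. Since $h_*$ is small,
\begin{align*}
s_{i_*}\leq1/(wh_*^d)=nh_*^{2\beta}/\tau\leq2^{-J}n.
\end{align*}
Hence $0\leq i_*\leq I$.

There are at most $1+\log_2n$ levels. So with probability at least $1-Ce^{-\tau}\log n$, the event $\mathcal E$ occurs and \eqref{eq:centroid} holds at all levels. We work on this event. Since $z\in\widehat S_0\subset B(0,Ch_0)$, assertion (i) follows from Proposition \ref{prop:seed}.

Because $\widehat d=d$, the weights $a_j$ are bounded, and for $2\leq l\leq J+1$,
\begin{align*}
\sum_{j=0}^Ja_jh_{i+j}^l=h_i^l\sum_{j=0}^Ja_j(2^{-l/d})^j=0.
\end{align*}
Taylor's formula and $\gamma(0)=\gamma'(0)=0$ then give $\|\sum_ja_j\gamma(h_{i+j})\|\leq Ch_i^{J+2}\leq Ch_i^{\beta-1}$. Write $\sigma_i:=\eps_i/h_i$. By \eqref{eq:centroid},
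\begin{align}\label{eq:oracle}
\|\widehat m_i\|\leq C\bigl(h_i^{\beta-1}+\sigma_i\bigr),\qquad0\leq i\leq I.
\end{align}
By \eqref{eq:scales}, the sequence $\sigma_i$ is increasing, $\sigma_{i_*}\asymp h_*^{\beta-1}$, and $h_i^{\beta-1}\leq C\sigma_i$ for $i\geq i_*$. Thus for $i_*<i'\leq I$ and large $A_0$,
\begin{align*}
\|\widehat m_{i_*}-\widehat m_{i'}\|\leq C\sigma_{i'}\leq A\widehat\sigma_{i'}.
\end{align*}
Consequently $\widehat\imath\leq i_*$, and the definition of $\widehat\imath$ gives
\begin{align*}
\|\widehat m(z)\|\leq A\widehat\sigma_{i_*}+\|\widehat m_{i_*}\|\leq CAh_*^{\beta-1}.
\end{align*}
Returning to the original coordinates proves \eqref{eq:rate}. Assertion (i) and the bound \eqref{eq:oracle} at $i_*$ use only $\mathcal E$ and the levels $0,i_*,\ldots,i_*+J$. This proves the last assertion of the theorem.

Finally, suppose that the events hold for $m$ and for another regular mode $m'$, whose parameters we mark by primes. The cluster of $z$ contains no other seed, so it suffices to rule out that $m'$ has the same seed $z$. If it did, the bounds on $\rho$ would give $r'\ell'\leq\frac53r\ell$, and hence $\|m-m'\|\leq(r\ell+r'\ell')/8\leq ar$. Since $m'$ belongs to the support of $P$, it would equal $\Phi(u)$ in the coordinates of $m$, with $0<\|u\|\leq a$. Let $t\to0$ in \eqref{eq:F}, once in the coordinates of $m$ and once in those of $m'$, for balls centered at $m'$. This gives $d'=d$ and $w'/r'^d<w/r^d$. Exchanging $m$ and $m'$ gives the opposite inequality, a contradiction.
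\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For small $\vartheta$, fixed $A\geq A_0$ and large $n$, condition \eqref{eq:kL} holds at every mode. The total failure probability in Theorem \ref{thm:main} is $O(n^{-3}\log n)$. Remove from $\mathcal X$ the open ball of radius $r(\vartheta/w)^{1/d}/4$ around each mode, and call the remaining compact set $\mathcal K$. It suffices to show that $\mathcal K$ contains no seed, except with exponentially small probability.

Choose $t_0>0$ smaller than the distances between the pieces of $\mathcal X$, and such that every ball of radius $3t_0$ has mass at most $\vartheta/2$. Let $x_0\in\mathcal K$ lie in a piece of dimension $d$. It is not a local maximizer. So there is a point $y$ of that piece, not on its boundary, with $\|y-x_0\|<t_0$ and $f(y)>f(x_0)$. Choose a neighborhood $U\subset B(x_0,t_0)$ of $x_0$ in $\mathcal X$ with $\sup_Uf<f(y)$.

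As $t\to0$, balls of radius $t$ centered on the piece have surface measure at most $(1+o(1))V_dt^d$, uniformly in the center, with asymptotic equality at $y$. The expected distance to a subsample is $\overline Q_s(x)=\int_0^\infty(1-P(B(x,t)))^s\,dt$. Substituting $t=s^{-1/d}t'$ gives
\begin{align*}
\lim_{s\to\infty}s^{1/d}\overline Q_s(y)=\frac{\Gamma(1+1/d)}{(V_df(y))^{1/d}}<\frac{\Gamma(1+1/d)}{(V_d\sup_Uf)^{1/d}}\leq\liminf_{s\to\infty}s^{1/d}\inf_U\overline Q_s.
\end{align*}
Cover $\mathcal K$ by finitely many such sets $U$. Take $A$ so large that $\overline Q_s(y)<\inf_U\overline Q_s$ for each of them and all $s\geq A$. As $n$ varies, $s_0\in[A,2A/\vartheta]$ takes finitely many values. So for $s=s_0$ all these gaps exceed $3\zeta$, for some $\zeta>0$ independent of $n$.

Except with exponentially small probability, the following three statements hold. First, $\sup_{\mathcal X}|Q_0-\overline Q_{s_0}|<\zeta$; this follows from \eqref{eq:mgf} on a finite net, since both functions are $1$-Lipschitz. Second, each set $B(y,\zeta)\cap B(x_0,t_0)$ contains a sample point $x'$. Third, each ball $B(x_0,3t_0)$ contains fewer than $k_L$ sample points. For a sample point $x\in U$, the third statement gives $x'\in\N(x)$, and the first gives $Q_0(x')<\overline Q_{s_0}(y)+2\zeta<Q_0(x)$. So $x$ is not a seed.
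\end{proof}

\subsection{Proofs Related to Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a smooth odd function $\phi$ supported in the unit ball of $\R^d$, with $\phi(v)=v_1$ for $\|v\|\leq1/2$. Let $h:=(\tau/(nw))^{1/(2\beta+d)}\leq1$, and let $\kappa\leq1/5$ be a small constant. On the ball of radius $6/5$ in $\R^d\times\{0\}$, let $P_\beta$ have the density
\begin{align*}
\frac w{V_d}\bigl(1-\|u\|^2/2+\kappa h^\beta\phi(u/h)\bigr).
\end{align*}
Put the remaining mass at a fixed distant point. Let $P_0$ be the same distribution without the last term. Since $\phi$ is odd, the remaining masses agree.

For small $\kappa$, the Hessian of the bracket has eigenvalues in $[-3/2,-1/2]$. Its H\"older norm of order $\beta$ is bounded in terms of $(J,\overline d)$. Its unique maximizer is $m_\beta=\kappa h^{\beta-1}e_1$, where its value lies in $[1,2]$. Hence $P_0,P_\beta\in\mathcal P(d,\beta,w)$ for large $L$. Moreover, for small $\kappa$,
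\begin{align*}
\mathrm{KL}(P_\beta^n,P_0^n)\leq n\chi^2(P_\beta,P_0)\leq C\kappa^2nwh^{2\beta+d}\leq\tau/8.
\end{align*}
Every test between two distributions has maximal error probability at least $e^{-\mathrm{KL}}/4$ \cite[Theorem 2.2]{tsy09}. Since $m(P_0)=0$, this proves (i) with $c=\kappa/2$.

For (ii), take $\tau=\log\log n$. The exponent $(\beta-1)/(2\beta+d)$ is continuous and strictly increasing in $\beta$. So we can choose $N\asymp\log n$ values in $[\beta_1,\beta_2]$ for which consecutive norms $\|m_\beta\|$ have ratio $4$. The balls $B(m_\beta,\|m_\beta\|/2)$ are then disjoint. By Fano's inequality with reference measure $P_0^n$, the average probability that $\widetilde m$ misses the correct ball is at least $1-(\tau/8+\log2)/\log N$. This exceeds $1/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:budget}]
Translate the mode to $0$ and condition on the indices in the subsamples. The bagged $k_D$-distance $R^B$ is $1$-Lipschitz and depends on at most $Bs$ observations. We have $k_D/s\asymp h$ and $k_D\asymp\log n$. Chernoff's inequality and a union bound over the subsamples and a grid therefore give constants $0<K_1<K_2$ with the following property. With probability $1-o(1)$, the $k_D$-distance of every $|x|\leq1/4$ in every subsample lies in $[K_1h,K_2h]$. Call this event $\mathcal G$.

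Put $K':=K+2K_2$, $U_0:=[-Kh,Kh]$, $U:=[-K'h,K'h]$ and $T(x):=3K'h+(1-h^2)x$. The intervals $U$ and $T(U)$ are disjoint. Let $P'$ agree with $P$ outside their union and be uniform on each of them, with equal masses. On these intervals, $dP'/dP=1+O(h^2)$. Hence $\chi^2(P',P)=O(h^5)$. Since $Bsh^5\to0$, the laws of the subsampled observations under $P$ and $P'$ are at total variation distance $o(1)$.

Consider the involution that acts as $T$ on $U$, as $T^{-1}$ on $T(U)$, and as the identity elsewhere. It preserves $P'$. On $\mathcal G$, the $k_D$ nearest neighbors of a point of $U_0$ in any subsample lie in $U$, and those of a point of $T(U_0)$ lie in $T(U)$. Applying the involution to all observations therefore exchanges
\begin{align*}
Y:=\min_{U_0}R^B\qquad\text{and}\qquad Y':=(1-h^2)^{-1}\min_{T(U_0)}R^B.
\end{align*}
It follows that $Y'\leq Y$ with probability at least $1/2-o(1)$ under $P'$, and hence also under $P$. On this event and $\mathcal G$, we have $\min_{T(U_0)}R^B\leq Y-K_1h^3$.

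With probability $1-o(1)$, every point of the support is within $O(\log n/n)=o(h^3)$ of a sample point. Then some sample point $x'$ with $|x'|=O(h)$ has $R^B(x')<Y$. Since $k_L/(nh)\to\infty$, with probability $1-o(1)$ this point is among the $k_L$ nearest neighbors of every point of $U_0$. So no point of $U_0$ is a mode estimate.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that bagged nearest neighbor distances locate modes at the optimal rate for every smoothness $\beta\geq2$, once the minimizer is replaced by extrapolated centroids of localized level sets. The guarantee is local and scale-free, holds on unknown manifolds, and has the optimal dependence on the confidence level and the optimal cost of adaptation. It uses one nearest neighbor per subsample and subsamples of total size of order $n$ at each level. Extending it to degenerate peaks, and to data that lie only near a manifold, remains open.

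\end{document}
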